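# WHEN IS RELAXATION NEEDED IN STATE-CONSTRAINED PARABOLIC BOUNDARY CONTROL?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Robin boundary control of semilinear parabolic equations with state constraints and controls in $L^p$. The control set, the boundary nonlinearity and the boundary cost are fixed. They are measurable in space and time, $C^1$ in the state, and satisfy growth and coercivity conditions, but no convexity is assumed. We determine the part of the lateral boundary $\Sigma$ on which Young measures can be indispensable when the remaining data vary, subject to a constraint qualification. In particular, all these problems have ordinary solutions if, and only if, the set of Maxwell points of the Hamiltonian contains no graph of a map of $H^{1,1/2}(\Sigma)^2$ over a set of positive measure.

**Mathematics Subject Classification.** 49J20, 49J45, 49K20, 35K20.

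**Keywords and phrases:** Relaxation, existence without convexity, state constraints, Lusin property, partial balayage.

## 1. Introduction

We ask when a nonconvex Robin boundary control problem has to be relaxed. The problem is

$$(P)\qquad \inf\ J(y,v)=\int_Q F(\cdot,y)\,dx\,dt+\int_\Sigma G(\cdot,y,v)\,ds\,dt+\int_\Omega L(\cdot,y(T))\,dx,$$

subject to

$$\partial_t y+Ay+\Phi(\cdot,y)=0\ \text{ in }Q,\qquad \partial_{n_A}y+\Psi(\cdot,y,v)=f\ \text{ on }\Sigma,\qquad y(0)=y_o, \tag{1.1}$$

$$g(y)\in Z,\qquad v\in V_{ad}=\{v\in L^p(\Sigma)\mid v(z)\in K(z)\text{ for a.e. }z=(s,t)\in\Sigma\}.$$

Here $Q=\Omega\times]0,T[$, $\Sigma=\Gamma\times]0,T[$, and $A$ is an elliptic operator. The control enters only through the triple $(K,\Psi,G)$. We call $(\Phi,f,y_o,F,L,g,Z)$ the *data*.

Arada [1] relaxed $(P)$ by the generalized Young measures of Roubíček [19]. He proved existence and a Pontryagin principle for the relaxed problem, and showed that, for separable spaces of test functions, its solutions are $L^p$-Young measures. The motivation is that, without convexity, $(P)$ may have no solution. Our question is: *for exactly which triples $(K,\Psi,G)$ can this happen, and where on $\Sigma$?*

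The classical sufficient condition for existence is the convexity of the Cesari sets [9]

$$\{(\Psi(z,y,w),\beta)\mid w\in K(z),\ \beta\ge G(z,y,w)\}. \tag{1.2}$$

Without it, existence is known under linearity, concavity or other structural assumptions involving the state [2, 3, 8, 16, 17]; see Lou [15] for parabolic equations. The idea of preventing the adjoint state from staying at the slope of a facet of the convexified integrand is already in Aubert and Tahraoui [2]. Other results give existence or the bang-bang property after a generic perturbation [10, 22], and Bressan and Staicu [4] use Brownian paths to select extremal solutions of differential inclusions. We know of no condition on $(K,\Psi,G)$ which is both necessary and sufficient.

To state ours, set $H(z,y,\zeta,w)=G(z,y,w)+\zeta\Psi(z,y,w)$ and

$$W(z,y,\zeta)=\operatorname*{argmin}_{w\in K(z)}H(z,y,\zeta,w),\qquad U(z,y,\zeta)=\Psi\big(z,y,W(z,y,\zeta)\big).$$

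The set of *Maxwell points* is

$$\mathcal M=\{(z,y,\zeta)\in\Sigma\times\mathbb R^2\mid U(z,y,\zeta)\text{ is not an interval}\},$$

where a point counts as an interval. Let

$$\mathcal H=H^{1,1/2}(\Sigma)=L^2(0,T;H^1(\Gamma))\cap H^{1/2}(0,T;L^2(\Gamma)).$$

The *relaxation zone* $\Sigma_*$ is the essential union of all measurable sets $E\subset\Sigma$ for which there are $\varphi_1,\varphi_2\in\mathcal H$ with

$$(z,\varphi_1(z),\varphi_2(z))\in\mathcal M\quad\text{for a.e. }z\in E. \tag{1.3}$$

It depends neither on the data nor on $A$. Under the assumptions of Section 2 we prove the following.

- *Boundary values of adjoint states* (Section 4). Up to sets of arbitrarily small measure, the traces on $\Sigma$ of solutions with measure data are exactly the elements of $\mathcal H$.
- *Relaxation is not needed outside $\Sigma_*$* (Section 5). Whatever the data, a relaxed solution satisfying a constraint qualification can be made ordinary on $\Sigma\setminus\Sigma_*$, with the same state and cost.
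- *Relaxation is needed on $\Sigma_*$* (Section 6). There are qualified problems, with pointwise bounds on the state, whose relaxed solutions all fail to be Dirac masses on as large a part of $\Sigma_*$ as we wish. Consequently, all qualified problems have ordinary solutions if, and only if, $|\Sigma_*|=0$.
- *Examples* (Section 7). For a constant control set and Lipschitz dependence on $z$, the criterion reduces to the convexity of (1.2). In general it is strictly weaker. For an on-off valve with outside temperature $\sum c_k2^{-k/2}\cos(2^kt)$, where $(c_k)$ is bounded, it holds exactly when $\sum c_k^2=\infty$.

Section 4 adapts three known tools. The first is the $L^2$ theory of the parabolic Neumann problem [5, 11]. The second is partial balayage [13], recently used to prove weak type estimates [14, 20]; here it yields a Lusin property in the spirit of Calderón and Zygmund [6]. The third is Gagliardo's construction of liftings of $L^1$ traces [12].

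## 2. Notation and assumptions

The set $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded, open and connected, with boundary $\Gamma$ of class $C^2$ and outward normal $n$. We take $Ay=-\operatorname{div}(a\nabla y)$, where the matrix $a\in C^1(\overline\Omega)$ is symmetric and positive definite, and $\partial_{n_A}y=an\cdot\nabla y$. The exponents are finite and satisfy
$$p\ge1,\qquad q>N/2+1,\qquad \gamma>N+1,\qquad 1\le j<\gamma.$$
We fix constants $C_o\le0<c_o$, and $\eta$ denotes a nondecreasing function. Weak solutions belong to $L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$. Integrable functions on $Q$ or $\Sigma$ are identified with elements of the space $M(\overline Q)$ of Radon measures. We use the measurable selection theorems of [7] without further comment.

**A1** (the triple). $K$ is a measurable multimapping with nonempty closed values in $\mathbb R$, and $V_{ad}$ contains an element $v_o$. The functions $\Psi$ and $G$ are Carathéodory and of class $C^1$ in $y$. There is $\kappa\in L^1(\Sigma)$, $\kappa\ge1$, such that, for $w\in K(z)$,

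$$|\Psi(z,0,w)|\le C(\kappa(z)+|w|^p)^{1/\gamma},\qquad C_o\le\Psi'_y\le(\kappa(z)+|w|^p)^{1/\gamma}\eta(|y|),$$

$$|G|+|G'_y|\le(\kappa(z)+|w|^p)\,\eta(|y|),\qquad G\ge c_o|w|^p-\kappa(z)(1+|y|^j).$$

**A2** (the data). We have $f\in L^\gamma(\Sigma)$ and $y_o\in C(\overline\Omega)$. The functions $\Phi,F,L$ are Carathéodory and of class $C^1$ in $y$. For some $\Phi_1\in L^q(Q)$ and $F_1\in L^1(Q)$,

$$|\Phi(\cdot,0)|\le\Phi_1,\quad C_o\le\Phi'_y\le\Phi_1\eta(|y|),\quad |F|+|F'_y|\le F_1\eta(|y|),\quad F\ge-F_1(1+|y|^j).$$

The function $L$ satisfies the same bounds as $F$, with $L_1\in L^1(\Omega)$. The map $g:C(\overline Q)\to C(\overline Q)$ is of class $C^1$, and $Z\subset C(\overline Q)$ is closed and convex with nonempty interior. The relaxed problem of Section 3.2 has an admissible element.

These are essentially the assumptions of [1]. We have separated $f$ from $\Psi$, we take $j<\gamma$ in the coercivity conditions, and we need no modulus of continuity for $\Psi'_y$ and $G'_y$. **Assumption A1 is in force throughout, and all data satisfy A2.**

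Since $\gamma>1$, the sets $W$ and $U$ are nonempty and compact. Comparison with $v_o(z)$ and Young's inequality give

$$|w|^p\le C_R\big(\kappa(z)+|v_o(z)|^p\big)\qquad\text{if }w\in W(z,y,\zeta),\ |y|\le R,\ |\zeta|\le R. \tag{2.1}$$

## 3. State equation and relaxed problem

### 3.1. Linear equations

Consider

$$\partial_t\xi+A\xi+\alpha\xi=\phi\ \text{ in }Q,\qquad\partial_{n_A}\xi+b\xi=r\ \text{ on }\Sigma,\qquad\xi(0)=0. \tag{3.1}$$

**Proposition 3.1** ([18], Prop. 3.3; [1], Props. 3.2 and 3.3). *Let $\alpha,\phi\in L^q(Q)$ and $b,r\in L^\gamma(\Sigma)$, with $\alpha,b\ge C_o$. Then (3.1) has a unique weak solution. It is continuous on $\overline Q$, and $\|\xi\|_\infty\le C(\|\phi\|_q+\|r\|_\gamma)$ with $C$ independent of $\alpha$ and $b$. For $\alpha=0$ and $b=0$, a Hölder norm obeys the same bound, so the solution operator is compact into $C(\overline Q)$.*

The weak comparison principle holds for (3.1). We write $Sr$ for the solution with $\alpha=\phi=0$ and $b=0$; it is also defined for $r\in L^2(\Sigma)$.

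**Lemma 3.2.** *In Proposition 3.1, let $\alpha=\phi=0$ and $r\ge0$. Suppose that $r\not\equiv0$ on $\Gamma\times]0,t_1[$, where $t_1<T$. Then $\xi\ge0$ on $\overline Q$ and $\xi>0$ on $\overline\Omega\times[t_1,T]$.*

*Proof.* The assertion holds for $Sr$, because the Neumann heat kernel is strictly positive. Let $\xi_k\ge0$ be the solution with $b/k$ in place of $b$. By Proposition 3.1, $\xi_k\to Sr$ uniformly. Fix $k\ge2$ such that $\xi_k>0$ on $\overline\Omega\times[t_1,T]$, and put $u=\xi_k^k/(k\|\xi_k\|_\infty^{k-1})$. In the weak sense,
$$\partial_tu+Au\le0,\qquad \partial_{n_A}u+bu=(\xi_k/\|\xi_k\|_\infty)^{k-1}r\le r.$$
Hence $\xi\ge u$. □

### 3.2. Relaxed controls

Let $\mathcal Y$ be the set of measurable families $\nu=(\nu_z)$ of probability measures carried by $K(z)$ such that $[\nu]=\int_\Sigma\int|w|^p\,d\nu_z\,dz<\infty$. An ordinary control $v$ is identified with $\delta_v$. Put $\Psi_\nu(z,y)=\int\Psi(z,y,w)\,d\nu_z(w)$, and define $G_\nu$ and $H_\nu$ in the same way.

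By [18], Theorem 3.1, equation (1.1) with $\Psi_\nu$ in place of $\Psi$ has a unique weak solution $y_\nu\in C(\overline Q)$, and $\|y_\nu\|_\infty\le C(1+[\nu]^{1/\gamma})$. Let $J(\nu)$ be the cost computed with $y_\nu$ and $G_\nu$. Then

$$J(\nu)\ge c_o[\nu]-C(1+[\nu]^{j/\gamma}). \tag{3.2}$$

Denoting by $d_Z$ the distance to $Z$, we consider for $\delta\ge0$

$$(RP_\delta)\qquad\inf\{J(\nu)\mid\nu\in\mathcal Y,\ d_Z(g(y_\nu))\le\delta\}.$$

We write $(RP)=(RP_0)$, and $(P_\delta)$ is the same problem over $V_{ad}$. The next statement is the Young measure form of results in [1], Section 7.

**Proposition 3.3.** *(i) If $[\nu_k]$ is bounded, then $(y_{\nu_k})$ is relatively compact in $C(\overline Q)$.*

*(ii) Each $(RP_\delta)$ has a solution.*

*(iii) For every $\nu\in\mathcal Y$ there are $v_k\in V_{ad}$ such that $y_{v_k}\to y_\nu$ uniformly and $J(v_k)\to J(\nu)$.*

*Proof.* Assertion (i) follows from Proposition 3.1 applied to $y_{\nu_k}-y_{\nu_1}$.

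By (3.2) and (i), a minimizing sequence has a subsequence such that $\nu_k\to\nu\in\mathcal Y$ as Young measures and $y_{\nu_k}\to y$ uniformly. Since $\gamma>1$, we have $\Psi_{\nu_k}(\cdot,y_{\nu_k})\rightharpoonup\Psi_\nu(\cdot,y)$ in $L^\gamma(\Sigma)$, so $y=y_\nu$. The bound on $G'_y$ and the lower bound on $G$ give $J(\nu)\le\liminf J(\nu_k)$. This proves (ii).

For (iii), move to $v_o(z)$ the mass of $\nu_z$ lying outside $[-R,R]$, apply the density theorem for compact control sets [21], and let $R\to\infty$. A diagonal sequence $(v_k)\subset V_{ad}$ generates $\nu$, with $(|v_k|^p)$ uniformly integrable. The preceding argument then gives convergence of the costs as well as of the states. □

## 4. Boundary values of solutions with measure data

Let $P:M(\overline Q)\to L^{\gamma'}(\Sigma)$ be the adjoint of $S:L^\gamma(\Sigma)\to C(\overline Q)$. Since $S$ is compact, $P$ maps weak-star convergent sequences to norm convergent ones. If

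$$-\partial_tu+Au=\phi,\qquad\partial_{n_A}u=h,\qquad u(T)=u_T, \tag{4.1}$$

with square integrable data, Green's formula gives $u|_\Sigma=P(\phi+h+u_T\otimes\delta_T)$. In particular, on $L^2(\Sigma)$ the reflection $t\mapsto T-t$ exchanges $P$ and $r\mapsto Sr|_\Sigma$.

### 4.1. Preliminary results

For the heat equation, the first lemma is contained in [5, 11]. We include a proof for the operator $A$.

**Lemma 4.1.** *If $r\in L^2(\Sigma)$, then $Sr|_\Sigma\in\mathcal H$. Conversely, every element of $\mathcal H$ vanishing for $t$ near $0$ has this form.*

*Proof.* Let $\tau\in\mathbb R$ and $\varrho=1+|\tau|$. For a complex valued $r\in H^{1/2}(\Gamma)$, let $u\in H^2(\Omega)$ solve $(A+1+i\tau)u=0$, $\partial_{n_A}u=r$. All norms below are $L^2$ norms. Green's formula and the trace inequality give

$$\mathcal E:=\|\nabla u\|_\Omega^2+\varrho\|u\|_\Omega^2\le C\|r\|_\Gamma\|u\|_\Gamma,\qquad\varrho^{1/2}\|u\|_\Gamma^2\le C\mathcal E.$$

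Thus $\varrho^{1/2}\|u\|_\Gamma\le C\|r\|_\Gamma$. Choose a $C^1$ vector field $X$ equal to $an$ on $\Gamma$. Rellich's identity reads

$$\operatorname{div}\Big((a\nabla u\cdot\nabla\bar u)X-2\operatorname{Re}\big[(X\cdot\nabla\bar u)\,a\nabla u\big]\Big)=2\operatorname{Re}\big[(X\cdot\nabla\bar u)Au\big]+O(|\nabla u|^2).$$

By the Cauchy–Schwarz inequality, the form $B(\xi)=(an\cdot n)(a\xi\cdot\bar\xi)-|an\cdot\xi|^2$ is nonnegative and vanishes exactly on $\mathbb Cn$. Hence $B(\nabla u)$ is comparable to $|\nabla_\Gamma u|^2$. Integrating the identity and using $|Au|\le\varrho|u|$, we obtain

$$\Big|\int_\Gamma B(\nabla u)\,ds-\|r\|_\Gamma^2\Big|\le C\varrho^{1/2}\mathcal E\le C\varrho^{1/2}\|u\|_\Gamma\|r\|_\Gamma.$$

Therefore, uniformly in $\tau$,

$$C^{-1}\|r\|_\Gamma^2\le\|\nabla_\Gamma u\|_\Gamma^2+\varrho\|u\|_\Gamma^2\le C\|r\|_\Gamma^2.$$

By density, $r\mapsto u|_\Gamma$ maps $L^2(\Gamma)$ onto a closed subspace of $H^1(\Gamma)$. This subspace contains $H^{3/2}(\Gamma)$, by the regularity theory of the Dirichlet problem, so it is all of $H^1(\Gamma)$.

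Now consider $\partial_tu+Au+u=0$, $\partial_{n_A}u=r$, in the class $L^2(\mathbb R;H^1(\Omega))$. By Plancherel's theorem, $r\mapsto u|_{\Gamma\times\mathbb R}$ is an isomorphism from $L^2(\Gamma\times\mathbb R)$ onto $H^{1,1/2}(\Gamma\times\mathbb R)$. If either $r$ or the trace of $u$ vanishes for $t<0$, the energy identity on $]-\infty,0[$ shows that $u(0)=0$. Then $e^tu=S(e^tr)$ in $Q$. Both assertions follow by extending the given function to $\Gamma\times\mathbb R$, by zero for $t<0$. □

**Lemma 4.2.** *For every $m\in M(\overline Q)$ and $\lambda>0$, there is $h\in L^\infty(\Sigma)$ such that*

$$\|h\|_\infty\le\lambda,\qquad|\{Pm\ne Ph\}|\le\|m\|_{M(\overline Q)}/\lambda.$$

*Proof.* Treating $m^+$ and $m^-$ separately, it suffices to find $0\le h\le\lambda$ when $m\ge0$. Choose nonnegative $m_k\in L^\infty(Q)$ with the same mass as $m$ and converging weak-star to $m$. Let $u_k$ solve (4.1) with data $(m_k,0,0)$.

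Let $\chi$ be a nondecreasing $C^1$ function, equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,\infty[$. The problem

$$-\partial_t\omega_k+A\omega_k=0,\qquad\partial_{n_A}\omega_k=h_k:=\lambda\chi\big(k(u_k-\omega_k)\big),\qquad\omega_k(T)=0$$

has a monotone Lipschitz boundary nonlinearity, so it has a solution. Test the equation for $\omega_k-u_k$ with $(\omega_k-u_k)^+$. Since $m_k\ge0$ and $h_k(\omega_k-u_k)^+=0$, we find $\omega_k\le u_k$. Testing with the constant $1$ now gives

$$\int_\Sigma h_k=\int_\Omega\omega_k(0)\le\int_\Omega u_k(0)=\|m\|.$$

On $\Sigma$ we have $u_k-\omega_k=Pm_k-Ph_k\ge0$, and $h_k=\lambda$ wherever this difference is at least $1/k$. Hence

$$|\{Pm_k-Ph_k\ge1/k\}|\le\|m\|/\lambda.$$

Along a subsequence, $h_k\to h$ weak-star in $L^\infty(\Sigma)$ and $Pm_k-Ph_k\to Pm-Ph$ almost everywhere. Almost every point where $Pm\neq Ph$ belongs to the above sets for all large $k$. Fatou's lemma concludes the proof. □

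### 4.2. The Lusin property

We call a measurable function on $\Sigma$ *tame* if, for each $\varepsilon>0$, it agrees with an element of $\mathcal H$ outside a set of measure less than $\varepsilon$.

**Theorem 4.3.** *(i) The functions $Pm$, for $m\in M(\overline Q)$, and $y_\nu|_\Sigma$, for $\nu\in\mathcal Y$, are tame.*

*(ii) If $u$ is tame and $\varepsilon>0$, there are $h_1,h_2\in L^\infty(\Sigma)$ such that $u=Sh_1=Ph_2$ outside a subset of $\Sigma$ of measure less than $\varepsilon$.*

*Proof.* Time reflection preserves $\mathcal H$. Lemma 4.1 therefore gives $P(L^\infty(\Sigma))\subset\mathcal H$, and $Pm$ is tame by Lemma 4.2. The reflection of $y_\nu$ solves a problem of type (4.1), so $y_\nu|_\Sigma$ is tame too.

A tame function agrees, outside a set of small measure, with an element of $\mathcal H$ vanishing near $t=T$. By Lemma 4.1 this element is $Ph$ for some $h\in L^2(\Sigma)$. Lemma 4.2 with $m=h$ and $\lambda$ large provides $h_2$. Reflection provides $h_1$. □

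We shall also need to represent a boundary functional by a distributed one.

**Lemma 4.4.** *For every $h\in L^1(\Sigma)$ there is $\ell\in L^1(Q)$ such that $\int_Q\ell\,Sr=\int_\Sigma h\,Sr$ for all $r\in L^\gamma(\Sigma)$.*

*Proof.* First let $h=(an\cdot n)\beta|_\Sigma$, where $\beta\in C^2(\overline Q)$ and $\beta(T)=0$. Let $d$ be the distance to $\Gamma$. Take $\chi\in C_c^\infty([0,1[)$ with $\chi(0)=0$ and $\chi'(0)=1$, and set $\psi=-\varepsilon\beta\chi(d/\varepsilon)$ for small $\varepsilon$. Then $\psi$ vanishes on $\Sigma$ and at $t=T$, and $\partial_{n_A}\psi=h$. By Green's formula, $\ell=\partial_t\psi-A\psi$ has the required property.

This function is supported in $\{d\le\varepsilon\}$ and bounded by $C|\beta|/\varepsilon+C_\beta$. Thus $\|\ell\|_1\le C\|h\|_1$ for $\varepsilon$ small, with $C$ independent of $h\neq0$. Such functions $h$ form a dense subspace of $L^1(\Sigma)$. Write a general $h$ as an absolutely convergent series of them, and sum the corresponding functions $\ell$. □

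## 5. Optimality conditions and ordinary solutions

### 5.1. Optimality conditions

Let $\nu$ solve $(RP)$, and put $y=y_\nu$, $\alpha=\Phi'_y(\cdot,y)$, $b=\partial_y\Psi_\nu(\cdot,y)$. Denote by $\xi[\phi,r]$ the solution of (3.1). For $\nu'\in\mathcal Y$ set
$$\xi_{\nu'}=\xi\big[0,\ \Psi_\nu(\cdot,y)-\Psi_{\nu'}(\cdot,y)\big],\qquad \nu_\tau=\nu+\tau(\nu'-\nu).$$
As in [1], Theorem 8.3,

$$y_{\nu_\tau}=y+\tau\xi_{\nu'}+o(\tau)\ \text{ in }C(\overline Q),\qquad J(\nu_\tau)=J(\nu)+\tau\Delta(\nu')+o(\tau), \tag{5.1}$$

where

$$\Delta(\nu')=\langle m_o,\xi_{\nu'}\rangle+\int_\Sigma(G_{\nu'}-G_\nu)(\cdot,y),\qquad m_o=F'_y(\cdot,y)+\partial_yG_\nu(\cdot,y)+L'_y(\cdot,y(T))\otimes\delta_T.$$

Indeed, the difference quotients solve (3.1) with a fixed right-hand side and coefficients bounded below by $C_o$. They are therefore bounded, the coefficients converge in $L^q\times L^\gamma$ by dominated convergence, and Proposition 3.1 applies.

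**Definition 5.1.** The solution $\nu$ is *regular* if $g(y)+g'(y)\xi_{\nu'}\in\operatorname{int}Z$ for some $\nu'\in\mathcal Y$. Problem $(RP)$ is *calm* if $\min(RP_\delta)\ge\min(RP)-\Lambda\delta$ for some $\Lambda>0$ and all small $\delta>0$. The solution $\nu$ is *qualified* if it is regular or if $(RP)$ is calm.

Regularity is the qualification used in [1]. It is automatic when there is no state constraint.

**Proposition 5.2.** *If $\nu$ is qualified, there is a tame function $\zeta$ such that $\nu_z$ is carried by $W(z,y(z),\zeta(z))$ for almost every $z$.*

*Proof.* **Step 1.** *Separation.* Consider the convex set
$$\mathcal C=\{(g(y)+g'(y)\xi_{\nu'},\ \Delta(\nu'))\mid\nu'\in\mathcal Y\}.$$
In the regular case let $\mathcal O=\operatorname{int}Z\times]-\infty,0[$. In the calm case let $\mathcal O=\{(\psi,\beta)\mid\beta+\Lambda d_Z(\psi)<0\}$. The set $\mathcal O$ is open and convex. It does not meet $\mathcal C$: by (5.1) and the convexity of $Z$, a common point would contradict optimality in the first case, and calmness in the second.

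Separate the two sets by $(\mu,\lambda)\in M(\overline Q)\times\mathbb R$, with strictly smaller values on $\mathcal O$. Then $\lambda\ge0$. The projections of $\mathcal C$ and $\mathcal O$ on $C(\overline Q)$ intersect, so $\lambda>0$, and we take $\lambda=1$. Since $(g(y),0)\in\overline{\mathcal O}$, the measure $m=m_o+g'(y)^*\mu$ satisfies

$$\langle m,\xi_{\nu'}\rangle+\int_\Sigma(G_{\nu'}-G_\nu)(\cdot,y)\ge0\qquad\text{for all }\nu'\in\mathcal Y. \tag{5.2}$$

**Step 2.** *The adjoint state.* By Proposition 3.1, there are $\pi\in L^{q'}(Q)$ and $\zeta\in L^{\gamma'}(\Sigma)$ such that
$$-\langle m,\xi[\phi,r]\rangle=\int_Q\pi\phi+\int_\Sigma\zeta r\qquad\text{for all }(\phi,r)\in L^q(Q)\times L^\gamma(\Sigma).$$
From $Sr=\xi[\alpha Sr,\ r+bSr]$ we obtain $\zeta=-P(m+\alpha\pi+b\zeta)$. The functions $\alpha\pi$ and $b\zeta$ are integrable, so $\zeta$ is tame by Theorem 4.3.

Inequality (5.2) becomes $\int_\Sigma(H_{\nu'}-H_\nu)(\cdot,y,\zeta)\ge0$. Let $(v_i)$ be a sequence of measurable selections with values dense in $K(z)$. Take $\nu'=\delta_{v_i}$ on an arbitrary measurable set where $v_i$ is bounded, and $\nu'=\nu$ elsewhere. It follows that $H_\nu\le\min_{w\in K(z)}H$ almost everywhere, which is the assertion. □

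### 5.2. Existence of ordinary solutions

**Theorem 5.3.** *Let $\nu$ be a qualified solution of $(RP)$. There is a solution of $(RP)$, with the same state, which is a Dirac mass at almost every point of $\Sigma\setminus\Sigma_*$.*

*Proof.* With $\zeta$ as in Proposition 5.2, write $W(z)$ and $U(z)$ for the values of $W$ and $U$ at $(z,y(z),\zeta(z))$. These multimappings are measurable, with compact values. Set

$$E=\{z\in\Sigma\mid\Psi_\nu(z,y(z))\notin U(z)\}.$$

Almost everywhere, $\Psi_\nu(z,y(z))$ lies in the convex hull of $U(z)$. Hence $(z,y(z),\zeta(z))\in\mathcal M$ for almost every $z\in E$. Both $y|_\Sigma$ and $\zeta$ are tame, so $E\subset\Sigma_*$ up to a null set.

For $z\notin E$, select measurably $v(z)\in W(z)$ such that $\Psi(z,y(z),v(z))=\Psi_\nu(z,y(z))$. Since $H$ is constant on $W(z)$, we also have $G(z,y(z),v(z))=G_\nu(z,y(z))$. The lower bound on $G$ then gives $v\in L^p(\Sigma\setminus E)$. Replacing $\nu_z$ by $\delta_{v(z)}$ outside $E$ changes neither the state, by uniqueness, nor the cost. □

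## 6. Necessity of the relaxation

We call the data *elementary* if:

- $\Phi=0$, $y_o=0$ and $L=0$;
- $F(x,t,\cdot)$ is a strictly convex quadratic polynomial;
- the state constraint is $\psi_-\le y\le\psi_+$ on $\overline Q$, with continuous functions $\psi_-<\psi_+$.

**Theorem 6.1.** *Suppose that $0<\varepsilon<|\Sigma_*|$. There are elementary data and a measurable set $E'\subset\Sigma_*$, with $|\Sigma_*\setminus E'|<\varepsilon$, such that:*

*(i) $(RP)$ has a regular solution, and $\inf(P)=\min(RP)$;*

*(ii) for every solution $\nu$ of $(RP)$ and almost every $z\in E'$, the measure $\nu_z$ is not a Dirac mass.*

*In particular, $(P)$ has no solution.*

The difficulty is to turn a relaxed extremal into a global minimizer, since $H$ is in general not convex in $y$. We use an active state constraint, whose multiplier dominates the Lipschitz constant of the minimized Hamiltonian. Regularity forbids this constraint to be active from $t=0$. On a short initial interval we therefore let the control solve an auxiliary problem.

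*Proof.* **Step 1.** *Choice of the adjoint state.* Up to a null set, $\Sigma_*$ is a countable union of sets satisfying (1.3). Take finitely many disjoint compact subsets of these, glue the corresponding functions by $C^1$ cut-offs, and apply Theorem 4.3(ii). We obtain $E\subset\Sigma_*$, with $|\Sigma_*\setminus E|<\varepsilon/3$, and $h_1,h_2\in L^\infty(\Sigma)$ such that

$$(z,y^*(z),\zeta(z))\in\mathcal M\qquad\text{for all }z\in E.$$

Here $y^*=Sh_1$, and $\zeta\in C(\overline Q)$ solves (4.1) with data $(0,h_2,0)$. Choose $t_1\in]0,T[$ so that $\Sigma_1=\Gamma\times]0,t_1[$ satisfies $0<|E\cap\Sigma_1|<\varepsilon/3$. Put $\Sigma_2=\Gamma\times]t_1,T[$ and $Q_1=\Omega\times]0,t_1[$.

**Step 2.** *The interval $]0,t_1[$.* Take $\Phi=0$, $y_o=0$, and $f=h_1+\Psi(\cdot,y^*,v_o)$ on $\Sigma_1$. Then $y^*$ is the state of $v_o$ in $Q_1$. By Proposition 3.3 on the horizon $t_1$, without state constraint, the functional

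$$I_k(\nu)=k\int_{Q_1}(y_\nu-y^*)^2+\int_{\Sigma_1}G_\nu(\cdot,y_\nu)-\int_\Omega\zeta(t_1)\,y_\nu(t_1)$$

has a minimizer $\nu_k$, with state $y_k$. We have $I_0(\nu_k)\le I_k(\nu_k)\le I_0(v_o)$. By (3.2), $[\nu_k]$ is bounded and $y_k\to y^*$ in $L^2(Q_1)$. By Proposition 3.3(i), the convergence is uniform.

For $z\in E\cap\Sigma_1$, the function $\Psi(z,y^*(z),\cdot)$ is not constant on $K(z)$. We can thus fix $k$ such that $\Psi(z,y_k(z),\cdot)$ is not constant on $K(z)$ for $z$ in a set of positive measure. Using a dense sequence of selections of $K$, we find a sign $\sigma\in\{-1,1\}$, a set $D\subset\Sigma_1$ of positive measure and a bounded selection $v'$ on $D$ with

$$\sigma\big(\Psi(\cdot,y_k,v')-\Psi_{\nu_k}(\cdot,y_k)\big)>0\quad\text{on }D. \tag{6.1}$$

**Step 3.** *The interval $]t_1,T[$.* Let $r=f-\Psi_{\nu_k}(\cdot,y_k)$ on $\Sigma_1$ and $r=0$ on $\Sigma_2$. The trace of $y^*-Sr$ belongs to $\mathcal H$. Theorem 4.3(ii), applied on $\Sigma_2$, gives a bounded function $h_3$ vanishing on $\Sigma_1$ such that
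$$\bar y=S(r+h_3)$$
equals $y^*$ on $\Sigma_2$ outside a set of measure less than $\varepsilon/3$. Note that $\bar y=y_k$ in $\overline{Q_1}$. Put $E'=\{z\in E\cap\Sigma_2\mid\bar y(z)=y^*(z)\}$. Then $|\Sigma_*\setminus E'|<\varepsilon$.

For $z\in\Sigma_2$, write $W(z)$ and $U(z)$ for the values at $(z,\bar y(z),\zeta(z))$. On $E'$, let $u(z)$ be the first rational number, in a fixed enumeration, lying in $\operatorname{conv}U(z)\setminus U(z)$. On $\Sigma_2\setminus E'$, let $u(z)=\min U(z)$.

Select $v_\pm(z)\in W(z)$ at which $\Psi(z,\bar y(z),\cdot)$ equals $\max U(z)$ and $\min U(z)$. Let $\bar\nu_z$ be a measurable convex combination of the $\delta_{v_\pm(z)}$ such that $\Psi_{\bar\nu}(z,\bar y(z))=u(z)$. Finally set $\bar\nu=\nu_k$ on $\Sigma_1$ and $f=h_3+u$ on $\Sigma_2$. By (2.1), $\bar\nu\in\mathcal Y$ and $f\in L^\gamma(\Sigma)$. By construction, $y_{\bar\nu}=\bar y$.

**Step 4.** *The cost and the constraint.* Set $\widehat H(z,y)=\min_{w\in K(z)}H(z,y,\zeta(z),w)$. By (2.1) and the bounds on $G'_y$ and $\Psi'_y$, there is a nonnegative $M\in L^1(\Sigma)$ such that

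$$|\widehat H(z,y)-\widehat H(z,\bar y(z))|\le M(z)\,|y-\bar y(z)|\qquad\text{if }|y-\bar y(z)|\le1. \tag{6.2}$$

Let $\ell$ be associated by Lemma 4.4 with $(h_2+\sigma M)\mathbf 1_{\Sigma_2}$. We take $L=0$,

$$F(\cdot,y)=k\mathbf 1_{Q_1}(y-y^*)^2+(y-\bar y)^2-\ell y,$$

and the state constraint

$$-1\le\sigma(y-\bar y)\le(1-t/t_1)^+\quad\text{on }\overline Q. \tag{6.3}$$

These data are elementary and satisfy A2.

**Step 5.** *The solutions of $(RP)$.* Let $\nu$ be admissible, and put $y=y_\nu$ and $e=y-\bar y$. Then $e=S\big(\Psi_{\bar\nu}(\cdot,\bar y)-\Psi_\nu(\cdot,y)\big)$. Green's formula on $]t_1,T[$ gives

$$\int_{\Sigma_2}\zeta\big(\Psi_\nu(\cdot,y)-\Psi_{\bar\nu}(\cdot,\bar y)\big)+\int_{\Sigma_2}h_2e-\int_\Omega\zeta(t_1)e(t_1)=0. \tag{6.4}$$

By (6.3), $\sigma e=-|e|$ on $\Sigma_2$, so that $\int_Q\ell e=\int_{\Sigma_2}(h_2e-M|e|)$. Moreover, $H_{\bar\nu}(\cdot,\bar y,\zeta)=\widehat H(\cdot,\bar y)$ on $\Sigma_2$. Adding (6.4) to $J(\nu)-J(\bar\nu)$, we find

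$$\begin{aligned}J(\nu)-J(\bar\nu)={}&\big(I_k(\nu)-I_k(\nu_k)\big)+\int_Qe^2+\int_{\Sigma_2}\big(H_\nu(\cdot,y,\zeta)-\widehat H(\cdot,y)\big)\\&+\int_{\Sigma_2}\big(\widehat H(\cdot,y)-\widehat H(\cdot,\bar y)+M|e|\big).\end{aligned} \tag{6.5}$$

All four terms are nonnegative, the last one by (6.2). Thus $\bar\nu$ solves $(RP)$.

If $\nu$ is any solution, all four terms vanish. Then $y=\bar y$, and the boundary condition gives $\Psi_\nu(\cdot,\bar y)=u$ on $\Sigma_2$. The vanishing of the third term shows that $\nu_z$ is carried by $W(z)$ there. Since $u(z)\notin U(z)$ on $E'$, assertion (ii) follows.

**Step 6.** *Regularity and properness.* Let $\nu'=\delta_{v'}$ on $D$ and $\nu'=\bar\nu$ elsewhere, and let $\xi=\xi_{\nu'}$ be the linearized state at $\bar\nu$. By (6.1) and Lemma 3.2, $\sigma\xi\le0$ on $\overline Q$ and $\sigma\xi<0$ for $t\ge t_1$. For small $\tau>0$, the function $\bar y+\tau\xi$ therefore satisfies both inequalities of (6.3) strictly. Since $\tau\xi=\xi_{\nu_\tau}$ for $\nu_\tau=\bar\nu+\tau(\nu'-\bar\nu)$, the solution $\bar\nu$ is regular.

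By (5.1) and the convexity of $Z$, we also have $y_{\nu_\tau}\in\operatorname{int}Z$ for small $\tau>0$. Proposition 3.3(iii) gives $\inf(P)\le J(\nu_\tau)$. Letting $\tau\to0$ proves (i). □

We can now state the criterion.

**Theorem 6.2.** *For a triple $(K,\Psi,G)$ satisfying A1, the following are equivalent.*

*(a) $|\Sigma_*|=0$.*

*(b) $(P)$ has a solution for all data such that $(RP)$ has a qualified solution.*

*(c) $(P)$ has a solution for all elementary data such that $(RP)$ has a regular solution.*

*If they hold, then $\min(P)=\min(RP)$ in (b). Moreover, for arbitrary data and without any qualification, $(P_\delta)$ has a solution for almost every $\delta>0$.*

*Proof.* Under (a), Theorem 5.3 gives an ordinary control solving $(RP)$, hence $(P)$. Clearly (b) implies (c), and (c) implies (a) by Theorem 6.1.

The function $\delta\mapsto\min(RP_\delta)$ is finite and nonincreasing, so it is differentiable almost everywhere. At a point of differentiability, the problem with $\{d_Z\le\delta\}$ in place of $Z$ is calm, and (b) applies. □

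## 7. Examples

### 7.1. Lipschitz dependence on space and time

**Proposition 7.1.** *Suppose that $K$ is constant and $\kappa$ is bounded. Suppose also that $\Psi$ and $G$ are continuous, and Lipschitz in $z$ locally uniformly in $(y,w)$. Then, up to a null set, $\Sigma_*$ is the set of those $z$ for which (1.2) is nonconvex for some $y$.*

*Proof.* For fixed $(z,y)$, the set (1.2) is the epigraph of a lower semicontinuous superlinear function $c:\mathbb R\to]-\infty,+\infty]$, and $U(z,y,\zeta)=\operatorname{argmin}_u(c(u)+\zeta u)$. If $c$ is convex, this is always an interval. Otherwise there are $u_1<u<u_2$ such that $c^{**}$ is affine on $[u_1,u_2]$, equals $c$ at both ends, and $c^{**}(u)<c(u)$. Taking for $-\zeta$ its slope gives a Maxwell point. Thus the set in the statement is the projection of $\mathcal M$ on $\Sigma$, which contains $\Sigma_*$.

Conversely, let $(z_1,y_1,\zeta_1)\in\mathcal M$, and choose $u\in\operatorname{conv}U\setminus U$ at this point. There are $\beta>0$ and compact sets $K_\pm\subset K$, both meeting $W(z_1,y_1,\zeta_1)$ and together forming a neighbourhood of it in $K$, such that
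$$\pm(\Psi(z,y_1,w)-u)\ge\beta\qquad\text{for }w\in K_\pm\text{ and }z\text{ near }z_1.$$
By coercivity, $W(z,y_1,\zeta)\subset K_+\cup K_-$ for $(z,\zeta)$ near $(z_1,\zeta_1)$. The function
$$\min_{K_+}H(z,y_1,\zeta,\cdot)-\min_{K_-}H(z,y_1,\zeta,\cdot)$$
vanishes at $(z_1,\zeta_1)$, is Lipschitz in $z$, and increases in $\zeta$ with slope at least $2\beta$. Near $z_1$ its zero $\zeta(z)$ is therefore Lipschitz, and $(z,y_1,\zeta(z))\in\mathcal M$. Lipschitz functions belong to $\mathcal H$, so a neighbourhood of $z_1$ satisfies (1.3). □

### 7.2. An on-off valve

Let $\theta\in L^\infty(0,T)$ be an outside temperature, and take

$$K=\{0,1\},\qquad\Psi=w\,(y-\theta(t)),\qquad G=w.$$

The set (1.2) is nonconvex whenever $y\ne\theta(t)$.

**Proposition 7.2.** *For this triple, $|\Sigma_*|=0$ if, and only if, $\theta$ agrees with no function of $H^{1/2}(0,T)$ on a set of positive measure. For*
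$$\theta(t)=\sum_{k\ge1}c_k2^{-k/2}\cos(2^kt),\qquad(c_k)\text{ bounded},$$
*this happens if, and only if, $\sum c_k^2=\infty$.*

*Proof.* Here $\mathcal M=\{\zeta(\theta(t)-y)=1\}$. If $\theta$ agrees with $\vartheta\in H^{1/2}(0,T)$ on a set of positive measure, take $\varphi_1=\vartheta-1$ and $\varphi_2=1$ in (1.3).

Conversely, suppose that (1.3) holds with $|E|>0$. We may assume that $|\varphi_2|$ is bounded below on $E$ by a positive constant. Then $\theta=\varphi_1+\chi(\varphi_2)$ on $E$ for a Lipschitz function $\chi$. The right-hand side belongs to $\mathcal H\subset L^2(\Gamma;H^{1/2}(0,T))$, and Fubini's theorem gives the first assertion.

If $\sum c_k^2<\infty$, the series belongs to $H^{1/2}(0,T)$. Suppose now that it agrees with a function of $H^{1/2}(0,T)$ on a set $E$ of positive measure, which we may take of diameter less than $2\pi$. Writing $\theta_h=\theta(\cdot+h)-\theta$, we have

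$$\int_0^1h^{-2}\int_{E\cap(E-h)}\theta_h^2\,dt\,dh<\infty. \tag{7.1}$$

We use two facts on lacunary series ([23], Chap. V, Sects. 6 and 8), with norms taken over a period. Every square integrable series $\psi$ with frequencies $2^k$ satisfies $\|\psi\|_4\le C\|\psi\|_2$. If only $k\ge k_o(E)$ occur, it also satisfies $\int_E\psi^2\ge c\|\psi\|_2^2$, with $c=c(E)>0$.

Removing the first terms of $\theta$ does not affect (7.1). After doing so,

$$\int_{E\cap(E-h)}\theta_h^2\ge\big(c-C|E\setminus(E-h)|^{1/2}\big)\|\theta_h\|_2^2\ge\frac c2\|\theta_h\|_2^2$$

for small $h$. Since $\|\theta_h\|_2^2=4\pi\sum_{k\ge k_o}c_k^22^{-k}\sin^2(2^{k-1}h)$, condition (7.1) forces $\sum c_k^2<\infty$. □

All these series are Hölder continuous of exponent $1/2$. The threshold for existence thus lies inside a single Hölder class.

## 8. Final remarks

The qualification cannot be removed from Theorem 5.3. Take a valve with $|\Sigma_*|=0$, and let $\bar y$ be the state of $\nu=\frac12(\delta_0+\delta_1)$. Since $\bar y|_\Sigma$ is tame, $\bar y\ne\theta$ almost everywhere on $\Sigma$. Let $g(y)$ be the constant function $\int_Q(y-\bar y)^2$, and let $Z$ be the cone of nonpositive functions. Then $\nu$ is the only admissible relaxed control.

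If $\Psi$ and $G$ do not depend on $y$, we may take $M=0$ in (6.2), and (6.5) holds for every $\nu\in\mathcal Y$. In that case $|\Sigma_*|=0$ is also equivalent to the solvability of all problems *without* state constraints. When $\Psi$ or $G$ depends on $y$, the condition remains sufficient for unconstrained problems. Our proof of its necessity uses the constraint (6.3), and we do not claim that it is necessary for that smaller class.
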